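# Link prediction by low-rank factorization: on lattice graphs, the train-test split forces linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menand and Seshadhri introduced VCMPR@k, a vertex-centric measure of link prediction, and found that popular node embeddings score poorly on it. Their near-linear rank bound concerns the magnitudes of the scores, while VCMPR depends only on their order. We prove a linear bound for VCMPR itself, for two standard methods. Take a triangle-rich lattice graph of bounded degree, on a torus of dimension at least two. Hold out each edge independently with a fixed probability in $(0,1/2)$. Embed the training graph by a truncated SVD of its adjacency or NetMF matrix, and rank by dot products. For every fixed $k$, the expected VCMPR@k tends to zero whenever the dimension is $o(n)$. The failure is created by the split: with no edges held out, the same methods reconstruct the graph in constant dimension. For suitable constant degree and $k$, another constant-dimensional embedding of the same training graph has VCMPR@k close to one.

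Node Embeddings | Link Prediction | VCMPR | Matrix Factorization | Percolation

**Significance Statement.** Link predictors are usually tested by hiding random edges. We exhibit graphs on which this step raises the dimension needed by two factorization methods from five to a constant fraction of the number of vertices. A poor score can therefore come from the interaction between an algorithm and its evaluation, even when good low-dimensional vectors can be learned.

---

A node embedding assigns a vector in $\mathbb R^d$ to each of $n$ vertices, and recommends to each vertex the others with which it has the largest dot products. Menand and Seshadhri (1) showed experimentally that these recommendations can be poor even when the AUC is high. To explain this, they called a pair *significant* if it carries a constant share of the total absolute score at both endpoints. They proved that vectors of polynomially bounded lengths need dimension $\Omega(n/\log^4 n)$ to have $\Omega(n)$ significant pairs.

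An edge can head a list without being significant, so this theorem does not bound VCMPR. Their tables also suggest that something other than dimension is at work. On their three largest graphs, the SVD-based method NetMF (2) has VCMPR@10 at most 0.02. The random projection method RandNE (3), in the same dimension, scores between 0.11 and 0.26.

We ask how far the rank bound can be carried over to VCMPR.

**Our results.** On lattice graphs, a bound holds for adjacency and NetMF factorizations, with no logarithmic loss and no condition on lengths. On the same graphs, we show that it cannot be extended to all embeddings.

**The VCMPR scores and the setup.** Fix $D\ge2$, $\rho\ge\sqrt2$ and $p\in(1/2,1)$. The *lattice graph* $G$ has vertex set $(\mathbb Z/L\mathbb Z)^D$, so $n=L^D$, and joins distinct vertices at Euclidean distance at most $\rho$. It has constant degree $\Delta$, and every edge is in a triangle. The training graph $H$ keeps each edge independently with probability $p$. The remaining edges are test edges. An 80/20 split corresponds to $p=0.8$.

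The *list* of $i$ consists of the $k$ vertices of highest score, excluding $i$ and its training neighbors. Ties are broken at random. VCMPR@k at $i$ is the number of test neighbors in the list, divided by the smaller of $k$ and the test degree. We average over vertices of positive test degree.

Let $A$ and $\mathsf D$ be the adjacency and degree matrices of $H$, and let $\mathrm{vol}=2|E(H)|$. The NetMF matrix, with fixed window $T$ and parameter $b>0$, is

$$\log\max\Big\{1,\ \frac{\mathrm{vol}}{bT}\sum_{r=1}^T(\mathsf D^{-1}A)^r\mathsf D^{-1}\Big\}.$$

The logarithm and maximum are entrywise, and isolated vertices have zero rows.

**Definition 0.1.** *Take $A$ or the NetMF matrix. Let $\psi_1,\dots,\psi_d$ be orthonormal eigenvectors for its largest absolute eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. For a fixed $\gamma\ge0$, embed $i$ as $v_i=(\sigma_a^\gamma\psi_a(i))_{a\le d}$. A* factorization predictor *uses the scores*

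$$S_{ij}=\sum_a\alpha_av_i(a)v_j(a),\qquad \alpha_a\in[d/n,1].$$

Equal weights give the dot product, and other weights give positive Hadamard decoders. The weights may be tuned using the test edges.

**Theorem 0.2.** *Fix $k$ and $\delta>0$. There is $c>0$, depending only on the fixed parameters, such that every factorization predictor with $d\le cn$ has expected VCMPR@k at most $\delta$ on the lattice graph.*

The proof shows that a typical list contains no neighbor at all, even if training neighbors are allowed into it. The next theorem identifies the cause. Let $h$ be the least number of triangles on an edge of $G$, and let $k_0$ be the number of lattice points of norm at most $2\rho$.

**Theorem 0.3.** *Fix $\delta>0$ and $k\ge k_0$, and let $L$ be large.*

1. *If no edges are held out, the dot products of either factorization with $d=2D+1$ rank the neighbors of every vertex strictly above its non-neighbors.*
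2. *A randomized algorithm that sees only $H$ produces vectors of constant dimension whose dot products have expected VCMPR@k at least $1-(1-p^2)^h-\delta$.*
3. *The adjacency factorization with $d=n$, $\gamma=1$ and equal weights achieves the same bound.*

Since $h\to\infty$ with $\rho$, this bound can be arbitrarily close to one. Thus, on the same data and with the same decoder, one embedding needs dimension $O(1)$ while the adjacency SVD needs $\Theta(n)$.

For fixed $d$, a related failure occurs on sparse networks with hubs, with no assumption of geometry or randomness.

**Theorem 0.4.** *Fix $d$ and $k$. Consider any sequence of training graphs with $O(n)$ edges, in which every set of $o(n)$ vertices meets $o(n)$ edges. Suppose $\sigma_d(A)\to\infty$. For every adjacency factorization predictor, the expected fraction of vertices whose list contains a vertex at distance two tends to zero.*

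The spectral condition holds, for example, if there are $d$ vertices of growing degree at mutual distance at least four.

**Theoretical explanation.** The leading eigenvectors of $G$ are long waves, which serve as coordinates on the torus. After the split, the leading eigenvalues come from rare regions that lost unusually few edges. Far from these regions, a row of $S$ is small and grows with distance. Its largest entries are then far from its own vertex.

Making this precise requires care with signs, since a row could grow only through negative entries. We rule this out using positive semidefiniteness and a polynomial that annihilates the relevant eigenvalues. Its degree must be small, although $d$ may be nearly $n$. We show that a typical vertex is affected by only $(n/d)^{o(1)}$ local eigenvalues.

**The VCMPR challenge.** Menand and Seshadhri ask for low-dimensional embeddings with high VCMPR. On lattice graphs of large constant degree, with $k\ge k_0$, Theorem 0.3 provides them. Theorem 0.2 shows that solving the adjacency or NetMF factorization problem exactly will not find them.

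**A. Broader Context and Related Work.** Seshadhri et al. (4) proved near-linear rank bounds for generating triangles. Chanpuriya et al. (5) showed that asymmetric factorizations represent bounded-degree graphs exactly in constant dimension. Stolman et al. (6) proved that community structure in low-dimensional factorizations is absent or unstable. Weller et al. (7) and Bangachev et al. (8) study top-$k$ retrieval through sign rank and margins. These works concern what vectors can represent. We know of no earlier linear bound for the VCMPR of an embedding algorithm on a graph that can be predicted in constant dimension.

The role of rare regions is known in mathematical physics as the Lifshitz tail effect. Müller and Stollmann (9) establish it for bond percolation, and Lemma 1.3 is a routine version for our matrices. Lemma 1.6 adapts the obstacle-removal idea of Ding and Xu (10, Proposition 2.3) to NetMF, whose entries are not monotone in the edge set. Localization at hubs is also well known (11).

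Such results show that most embedding vectors are short, but shortness alone does not determine a ranking. Our step from spectra to rankings uses annihilating polynomials, as in Turán's power sum method (12). Controlling eigenvectors by a positive comparison function is in the spirit of (13).

**B. Limitations.** Theorem 0.2 concerns two matrices on one family of graphs. It does not cover cosine scores, negative Hadamard weights or Laplacian eigenmaps. We do not estimate $c$, and we prove nothing about AUC. The theorem is consistent with the NetMF scores in (1), but we have not tested whether this mechanism causes them.

## 1. Theoretical details

We first prove a deterministic criterion for a list to miss every nearby vertex. We then verify it for the random split. Throughout, $M_U$ denotes a principal submatrix of $M$.

### A. From spectra to rankings

Let $M$ be symmetric and nonnegative, with nonzero entries at least $\beta$. Let $S=\sum_{a\le d}w_a\psi_a\psi_a^\top$, where $0<w_a\le1$ and the $\psi_a$ are orthonormal eigenvectors with eigenvalues $\lambda_a>0$.

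Fix a vertex $i$. Let $B(r)$ be the ball of radius $r$ about $i$ in the graph of nonzero entries of $M$. Put

$$g=Se_i,\qquad \Gamma(r)=\max_{B(r)}g,\qquad Z(t)=(M^t\mathbf 1)(i).$$

Note that $\Gamma(r)\ge S_{ii}\ge0$.

**Lemma 1.1.** *Let $q(y)=\prod_{l=1}^m(1-(y/\theta_l)^\tau)$, where $\tau$ is a positive integer and $|\theta_l|\ge\theta>0$. If $x$ is at distance $r$ from $i$, then*

$$|g(x)|\le|(q(M)g)(x)|+2\beta^{-r}\Gamma(r+m\tau)\sum_{s=1}^m\binom ms\theta^{-s\tau}Z(r+s\tau).\tag{1}$$

*Proof.* For every $t$, we have $(M^tg)(i)=\sum_aw_a\lambda_a^t\psi_a(i)^2\ge0$. So the negative entries of $g$ contribute no more than the positive entries, and

$$(M^t|g|)(i)\le2\Gamma(t)Z(t).$$

Nonnegativity of $M$ also gives $(M^t|g|)(x)\le\beta^{-r}(M^{t+r}|g|)(i)$. Now write $g=q(M)g+(I-q(M))g$ and expand $I-q(M)$. The coefficient of $M^{s\tau}$ has absolute value at most $\binom ms\theta^{-s\tau}$. □

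**Lemma 1.2.** *[Ranking lemma] Let $K$ be a positive integer and $R=K(7K^3)^k$. Let $0<\theta\le\lambda_*\le\min_a\lambda_a$, with $\theta\le e^K\beta$. Suppose that $S_{ii}>0$ and that both of the following hold.*

*(a) $Z(t)\le e^{K-t/K}\theta^t$ for all $t\le R$.*

*(b) Either $d\le K$, or there are an integer $u\ge0$ and a set $U\supseteq B(R+u)$ such that $(\theta/\lambda_*)^u\le S_{ii}/4$ and $M_U$ has at most $K$ eigenvalues outside $[-\theta,\theta]$.*

*Then at least $k$ vertices $x$ have $g(x)>\Gamma(K)$.*

*Proof.* Let $r\ge1$ be an integer with $r^+=7K^3r\le R$. Set $\tau=6K^2r$ and let $x\in B(r)$.

If $d\le K$, take the $\theta_l$ to be $\lambda_1,\dots,\lambda_d$. Then $q(M)g=0$.

Otherwise take them to be the eigenvalues of $M_U$ outside $[-\theta,\theta]$. Since $\tau$ is even, $|q|\le1$ on $[-\theta,\theta]$. Walks of length at most $u+m\tau$ from $x$ stay in $U$, so

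$$\|M^uq(M)e_x\|=\|M_U^uq(M_U)e_x\|\le\theta^u.$$

We can write $g=M^uf$ with $\|f\|\le\lambda_*^{-u}$. Hence $|(q(M)g)(x)|\le(\theta/\lambda_*)^u$.

In both cases the first term of (1) is at most $\Gamma(r^+)/4$. By (a), the second is at most

$$2e^{K+Kr}\big((1+e^{-6Kr})^K-1\big)\Gamma(r^+)\le4e^{-3Kr}\Gamma(r^+)\le\Gamma(r^+)/4.$$

Thus $\Gamma(r^+)\ge2\Gamma(r)>0$. Apply this $k$ times, starting from $r=K$. Each application finds a new vertex. □

*Proof.* (of Theorem 0.4) Use $M=A^2$ and $\beta=1$. Only $o(n)$ vertices have degree above $\log\sigma_d$. By hypothesis, only $o(n)$ vertices are within any fixed distance of these. So all but $o(n)$ vertices $i$ satisfy $Z(t)\le(\log\sigma_d)^{2t}$ for $t\le1+(k+2)d$.

Fix such an $i$. If $S_{ii}=0$, all its scores vanish, and its random list meets $B(1)$ with probability $o(1)$. Otherwise apply (1) with $\tau=1$ and $\theta_l=\sigma_l^2$, so that $q(M)g=0$. This gives $\Gamma(r)\le o(1)\,\Gamma(r+d)$ for $r\le1+(k+1)d$.

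Hence $k+2$ vertices, at distinct distances from $i$, outscore all of $B(1)$. The training neighbors of $i$ are pairwise adjacent in $M$, so they occupy at most two distances. At least $k$ of these vertices are therefore eligible for the list. Finally, $B(1)$ contains every vertex at training distance two. □

### B. The spectrum of the training graph

We return to lattice graphs. Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. Set

$$\kappa=n/d,\quad\Lambda=\log\kappa,\quad\zeta=\Lambda^{-2/D},\quad\ell=\lceil e^{\sqrt\Lambda}\rceil,\quad\eta=\ell^{-1/2}.$$

It suffices to prove that the expected VCMPR tends to zero as $\kappa\to\infty$. All asymptotic statements, including "with high probability" (whp), refer to this limit. Note that $\ell=\kappa^{o(1)}$ exceeds every fixed power of $\Lambda$.

Training edges are called *open*. In the adjacency case, put $T=1$. Say that $y$ is *near* $x$ if $G$ has a walk of length between $1$ and $T$ from $x$ to $y$. Let $N$ be the number of vertices near $x$. Put $P_{xy}=1/N$ if $H$ has such a walk, and $P_{xy}=0$ otherwise.

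In the adjacency case, let $\widehat M=M=P$. In the NetMF case, let $\widehat M$ be the NetMF matrix divided by $N\log n$. Define $M$ in the same way, but with $\mathrm{vol}$ replaced by its mean $p\Delta n$. Each nonzero logarithm in $M$ is $\log n+O(1)$, so entrywise

$$(1-\varepsilon)P\le M\le(1+\varepsilon)P,\qquad\varepsilon=C/\log n\le C\zeta.\tag{2}$$

By concentration of $\mathrm{vol}$, whp the two matrices have the same support and

$$\|\widehat M_U-M_U\|\le n^{-1/3}=o(\eta)\quad\text{for all }U.\tag{3}$$

Both then have norm at most $2$, and nonzero entries at least $\beta=1/(2N)$.

Row $x$ of $M$ depends only on the edges at vertices within $T$ steps of $x$ in $H$. The same rule therefore defines $M$ on the infinite lattice $\mathbb Z^D$, where we work in this subsection. Lemma 1.3(i) and Lemma 1.4 also hold on the torus, with the same proofs.

Write $\lambda(U)=\|M_U\|$. This is an eigenvalue with a nonnegative eigenvector, and it is monotone in $U$. A *cell* is any cube of side $\ell$. A cell $Q$ is *$\mu$-high* if $\lambda(Q)\ge\mu$, and $\pi(\mu)$ denotes the probability of this event.

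**Lemma 1.3.** *There are constants $C_1\ge1$ and $c>0$ such that:*

*(i) every eigenvalue of every $M_U$ is at least $-1+c$;*

*(ii) $\pi(1-C_1\zeta/2)\ge\kappa^{-1/2}$;*

*(iii) a cube $U$ of side $s$ has $\lambda(U)\ge1-2C_1\zeta$ with probability at most $s^D\kappa^{-c}$.*

*Proof.* By (2), $\|M-P\|\le\varepsilon$. Summing over ordered near pairs,

$$2N\langle f,(I\pm P)f\rangle=\sum_{P_{xy}>0}(f_x\pm f_y)^2+\sum_{P_{xy}=0}(f_x^2+f_y^2).\tag{4}$$

Every term is at least $(f_x\pm f_y)^2/2$. With the plus sign, the triangles $\{x,x+e_1,x+e_2\}$ show that the right side is at least $c\|f\|^2$. This gives (i).

For (ii), take a subcube of side $r=\lfloor c\Lambda^{1/D}\rfloor$. With probability at least $\kappa^{-1/2}$, all edges within distance $\rho T$ of it are open. A product of sines supported on it then has Rayleigh quotient at least $1-C/r^2-\varepsilon$.

For (iii), tile space by cubes of side $r=\lfloor c'\Lambda^{1/D}\rfloor$. A tile contains at least $cr^D$ isolated vertices of $H$, except with probability $e^{-cr^D}$. This follows from a Chernoff bound on well-separated vertices. On such a tile, the Poincaré inequality bounds the deviation of $f$ from its mean, and the values at the isolated vertices then bound the mean. The result is

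$$\sum f_x^2\le Cr^2\Big(\sum_{|x-y|=1}(f_x-f_y)^2+\sum_{x\text{ isolated}}f_x^2\Big),$$

with all sums inside the tile. At most $s^D$ tiles meet $U$. If they all have this property, (4) gives $\lambda(U)\le1-c/r^2+\varepsilon$. Choose $c'$ small enough. □

**Lemma 1.4.** *Let $\mu\ge0$. If a finite set $U$ meets $j$ cells that are $\mu$-high, then $M_U$ has at most $j\ell^D$ eigenvalues above $\mu+\eta$.*

*Proof.* We may assume $\mu\le2$. Delete these cells from $U$, leaving $U'$. Let $f\ge0$ be a unit top eigenvector of $M_{U'}$, and let $f_Q$ be its restriction to $Q$. Every near pair lies in at least $(\ell-C)^D$ cells, so

$$(\ell-C)^D\lambda(U')\le\sum_Q\langle f_Q,Mf_Q\rangle\le\mu\ell^D.$$

Hence $\lambda(U')\le\mu+\eta$, and the claim follows by interlacing. □

Opening an edge raises degrees, which can lower entries of NetMF. The next lemma gives a condition under which the gain outweighs this loss.

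**Lemma 1.5.** *Let $\phi\ge0$ be an eigenvector of $M_W$ with eigenvalue $\nu$, extended by zero. Open at most $T$ edges, obtaining $M^+$. Suppose that $M^+_{xy}>0$, where $x\in W$ and either $y\notin W$ or $M_{xy}=0$. Suppose also that $\phi(z)\le C\phi(x)$ whenever row $z$ changes. Then*

$$\|M^+_{W\cup\{y\}}\|\ge\nu+c\,\phi(x)^2/\|\phi\|^2.$$

*Proof.* Only $O(1)$ entries change, and by (2) none falls by more than $2\varepsilon$. Thus

$$\langle\phi,(M^+-\nu)\phi\rangle\ge-C\varepsilon\phi(x)^2,\qquad((M^+-\nu)\phi)(y)\ge(\beta-C\varepsilon)\phi(x).$$

Take $f=\phi+\tfrac12\beta\phi(x)e_y$. Since $\nu\le2$, we obtain $\langle f,(M^+-\nu)f\rangle\ge(\beta^2/2-C\varepsilon)\phi(x)^2$. Also $\|f\|\le2\|\phi\|$. □

We use this to show that $\pi$ cannot fall too abruptly.

**Lemma 1.6.** *If $\mu\ge1-C_1\zeta$ and $\pi(\mu)\ge\kappa^{-2}$, then $\pi(\mu+10\eta)\ge\ell^{-3D}\pi(\mu)$.*

*Proof.* Fix a cell $Q$ and let $t=\lceil\Lambda^2\rceil$. Call $x$ *slow* if the cube of radius $\rho Tt$ about it has $\lambda\ge1-2C_1\zeta$. By Lemma 1.3 this has probability at most $\kappa^{-c}$. These events are independent at mutual distances above $Ct$. For a large constant $J$, the probability that $Q$ contains $J$ slow vertices so separated is at most $(\ell^D\kappa^{-c})^J\le\kappa^{-3}$. Outside this event, $Q$ has at most $\Lambda^C$ slow vertices.

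Except with probability $\kappa^{-3}$, every vertex of $Q$ is also within distance $r=\lceil C\Lambda^{1/D}\rceil$ of an isolated vertex. So, with probability at least $\pi(\mu)/2$, the cell is $\mu$-high and has both properties. Fix such a configuration. Let $\phi\ge0$ be a top eigenvector of $M_Q$, with eigenvalue $\nu\ge\mu$ and maximum $\phi(x_0)=1$.

*The eigenvector is concentrated.* If $x$ is not slow, then

$$\phi(x)\le\nu^{-t}\|M^te_x\|\,\|\phi\|\le e^{-C_1\zeta t}\ell^{D/2}\le\ell^{D/2}/\kappa.$$

Therefore $\|\phi\|^2\le\Lambda^C$.

*It is not too small at some missing entry.* Call $x\in Q$ *leaky* if some $y$ near $x$ has $y\notin Q$ or $P_{xy}=0$. Start a walk at $x_0$ that jumps to a uniformly random near vertex. This walk is symmetric, irreducible and aperiodic. By the local central limit theorem (14), at time $r^2$ it is at any prescribed vertex within distance $r$ with probability at least $cr^{-D}$.

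Prescribe an isolated vertex. A walk that ends there visits a leaky vertex, and until the first such visit it uses only steps of $P_Q$. By pigeonhole, there are $s\le r^2$ and a leaky $x$ with $(P_Q^s)_{x_0x}\ge\Lambda^{-C}$. Since $\varepsilon r^2=O(1)$,

$$\phi(x)\ge\nu^{-s}(M_Q^s)_{xx_0}\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^s(P_Q^s)_{xx_0}\ge\Lambda^{-C}.$$

*We fill in that entry.* Now let $x$ maximize $\phi$ among leaky vertices. Given $z\in Q$ at bounded distance from $x$, follow a shortest path of unit steps from $z$ toward $x$, stopping at the first leaky vertex. Each step multiplies $\phi$ by at least $\beta/2$. Hence $\phi(z)\le C\phi(x)$.

Choose $y$ witnessing that $x$ is leaky, and open a walk of length at most $T$ from $x$ to $y$. By Lemma 1.5, the new configuration has

$$\lambda(Q\cup\{y\})\ge\mu+\Lambda^{-C}>\mu+11\eta.$$

By Lemma 1.4, one of the $O(\ell^D)$ cells within bounded distance of $Q$ is now $(\mu+10\eta)$-high.

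All these events depend on finitely many edges. The modification is $O(\ell^D)$-to-one, and does not decrease probabilities because $p>1/2$. Thus $\pi(\mu)/2\le C\ell^{2D}\pi(\mu+10\eta)$. □

We also need high cells that can be reached from a typical vertex. We use four standard facts, valid for $p>1/2$ and $D\ge2$. A *unit edge* is an edge of length one.

- **(P1)** Almost surely $H$ has exactly one infinite component. So does its subgraph of unit edges, and we call that component $\mathcal C$ (15, 16).
- **(P2)** With positive probability, the origin is joined to infinity by open unit edges inside the half-space $\{z_1\ge0\}$ (16).
- **(P3)** The probability that the unit-edge component of the origin is finite and reaches distance $s$ is at most $Ce^{-cs}$ (16).
- **(P4)** The probability that $0$ and $y$ are joined by open unit edges, but by no such path of length at most $C|y|$, is at most $Ce^{-c|y|}$ (17).

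Call a cell $Q$ *$\mu$-attached* if there is an $H$-connected set $W$, within sup-distance $2\ell$ of $Q$, with two properties: $\lambda(W)\ge\mu$, and some $y\in W$ starts an open unit path reaching distance $\ell$ from $y$. This event depends only on edges within distance $O(\ell)$ of $Q$.

**Lemma 1.7.** *A cell is $\mu$-attached with probability at least $c\ell^{-2D}\pi(\mu)$.*

*Proof.* Let $Q'$ be $Q$ enlarged by $\ell$ on each side. If $Q$ is $\mu$-high, some component $W$ of $H[Q']$ has $\lambda(W\cap Q)\ge\mu$. So one of the following two events has probability at least $\pi(\mu)/2$.

*An open edge joins such a $W$ to some $y\notin Q'$.* Condition on the edges touching $Q'$. The vertex $y$ is on the boundary of a coordinate half-space disjoint from $Q'$. By (P2), $W\cup\{y\}$ witnesses attachment with conditional probability at least $c$.

*Such a $W$ is a whole component of $H$.* Then, for some fixed vertex of $Q'$, with probability at least $\pi(\mu)/(2|Q'|)$ its component $W$ lies in $Q'$ and has $\lambda(W)\ge\mu$. Condition on the edges touching $W$. Let $x\in W$ have largest first coordinate, and let $y=x+e_1$. By (P2), with conditional probability at least $c$, the vertex $y$ is joined to infinity in $\{z_1\ge y_1\}$.

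Now open $xy$. If the row of $z\in W$ changes, then $z=x$ or $M_{zx}>0$. The nonnegative top eigenvector of $M_W$ therefore satisfies $\phi(z)\le2\phi(x)/\beta$. By Lemma 1.5, $W\cup\{y\}$ witnesses attachment. This modification is at most $|Q'|$-to-one and does not decrease probabilities. □

### C. Proof of the lower bound

*Proof.* (of Theorem 0.2) Define

$$\mu_-=\max\{\mu:\pi(\mu)\ge\ell^{2D}/\kappa\},\qquad\mu_+=\max\{\mu:\pi(\mu)\ge\ell^{-2D}/\kappa\}.$$

The maxima exist because $\lambda(Q)$ takes finitely many values. Lemma 1.3(ii) gives $\mu_+\ge\mu_-\ge1-C_1\zeta/2$. By Lemma 1.6,

$$\pi(\mu_++10\eta)\ge\ell^{-5D}/\kappa,\qquad\pi(\mu_--5\eta)\le\ell^{5D}/\kappa.\tag{5}$$

Indeed, if the second inequality failed, the lemma would contradict the maximality of $\mu_-$.

*Step 1: the cutoff.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\widehat M$. The torus contains $cn/\ell^D$ well-separated cells, which are independent and have no matrix entries between them. In expectation, at least $cd\ell^D$ are $\mu_-$-high, so whp at least $d$ are.

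In the other direction, the expected number of $(\mu_++\eta)$-high cells is at most $d\ell^{-2D}$. Interlacing, Lemma 1.4, Markov's inequality and (3) show that whp

$$\mu_--\eta\le\lambda_d\le\mu_++3\eta.\tag{6}$$

By Lemma 1.3(i), the factorization retains $\lambda_1,\dots,\lambda_d$, all of which are $1+o(1)$. After rescaling, $S=\sum_aw_a\psi_a\psi_a^\top$ with $1/(2\kappa)\le w_a\le1$.

We apply Lemma 1.2 to $\widehat M$, with

$$K=\ell^{20D},\qquad\lambda_*=\mu_--\eta,\qquad\theta=\mu_--2\eta.$$

Fix a vertex $i$. Couple the torus with $\mathbb Z^D$ so that the configurations agree on a cube of side $L/2$ about $i$.

*Step 2: condition (a).* Since $k$ is fixed, $R=\kappa^{o(1)}$. Let $U_0$ be the cube of radius $\rho TR$ about $i$. By Lemma 1.3(iii), whp

$$\|\widehat M_{U_0}\|\le1-2C_1\zeta+n^{-1/3}\le\theta e^{-1/K}.\tag{7}$$

For $t\le R$, we have $Z(t)\le|U_0|^{1/2}\|\widehat M_{U_0}\|^t$. As $|U_0|\le e^K$, condition (a) follows.

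*Step 3: condition (b).* We verify it whp on the event that $i$ is in the infinite component. There is nothing to prove if $d\le K$. Otherwise $L\ge\kappa^{1/D}\ell^{20}$. Put

$$R_0=\lceil\kappa^{1/D}\ell^9\rceil,\qquad u=R_0\ell^2,$$

and let $U$ be the cube of radius $R_0\ell^3$ about $i$. It contains $B(R+u)$ and has side $o(L)$.

By (5), the expected number of $(\mu_--5\eta)$-high cells meeting $U$ is $O(\ell^{17D})$. Lemmas 1.4 and 1.3(i), with (3), show that whp $\widehat M_U$ has at most $K$ eigenvalues outside $[-\theta,\theta]$.

It remains to bound $S_{ii}$ from below. Within distance $R_0$ of $i$ there are $c\kappa\ell^{8D}$ cells whose attachment events are independent. By (5) and Lemma 1.7, each is $(\mu_++10\eta)$-attached with probability at least $c\ell^{-7D}/\kappa$. So whp one is, with witnesses $W$ and $y$. By (P3) and a union bound over $O(R_0^D)$ vertices, whp $y\in\mathcal C$.

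By (P1), (P4) and Borel–Cantelli, every $y'\in\mathcal C$ is within $C|y'-i|+Y$ steps of $i$ in $H$. Here $Y$ is almost surely finite, and its law does not depend on $n$ or $d$. Since $|W|=O(\ell^D)$, whp every vertex of $W$ is within $CR_0$ steps of $i$. These paths lie in $U$, so they exist on the torus too.

Put $\nu=\mu_++9\eta$ and $t=R_0\ell$. At a largest coordinate $z$ of a top eigenvector of $\widehat M_W$, we have $(\widehat M^{2t})_{zz}\ge\nu^{2t}/|W|$. Let $s\le CR_0$ be the $H$-distance from $i$ to $z$. Every discarded eigenvalue has absolute value at most $\lambda_d$, so

$$\frac{\beta^{2s}\nu^{2t}}{|W|}\le(\widehat M^{2t+2s})_{ii}\le\lambda_d^{2t+2s}+4^{t+s}\sum_{a\le d}\psi_a(i)^2.$$

By (6), $(\nu/\lambda_d)^{2t}\ge e^{R_0\sqrt\ell}$, whereas $(2/\beta)^{2s}|W|=e^{O(R_0)}$. The first term on the right is therefore at most half the left side. Hence

$$S_{ii}\ge e^{-CR_0\ell},\qquad\text{while}\qquad(\theta/\lambda_*)^u\le e^{-R_0\ell^{3/2}/2}.$$

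This proves (b).

*Step 4: the list.* Consider $i$ and its $\Delta$ neighbors in $G$. Since $K\to\infty$, (P1) implies two things whp. Those in the infinite component are within $K$ steps of one another, and the rest lie in components of at most $K$ vertices. Such a small component lies in $U_0$. By (7) its norm is below $\lambda_d$, so every retained eigenvector vanishes on it.

If $S_{ii}=0$, every score at $i$ is zero, and the list contains a neighbor with probability $O(1/n)$. Otherwise $i$ is in the infinite component. Each neighbor $j$ then has $S_{ij}=0$ or $j\in B(K)$, so $S_{ij}\le\Gamma(K)$. Lemma 1.2 gives $k$ vertices that outscore $i$ and all its neighbors. Thus the list contains no neighbor.

The events used have probability $1-o(1)$, uniformly in $i$. They do not depend on the choice of eigenvectors or weights. So the expected number of lists containing a neighbor is $o(n)$. Whp $\Omega(n)$ vertices have a test edge, and the theorem follows. □

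## 2. Embeddings that succeed

*Proof.* (of Theorem 0.3) **Part 1.** With no edges held out, $M$ is convolution by a nonnegative kernel of bounded support. The kernel is invariant under signed permutations of the coordinates, and is at least $\beta$ on unit vectors. The eigenvalues are $m(\xi)=\sum_zM_{0z}\cos(\xi\cdot z)$, for $\xi\in(2\pi/L)\mathbb Z^D\cap(-\pi,\pi]^D$.

We have $m(0)-m(\xi)\ge c|\xi|^2$. By symmetry, $m(0)-m(\xi)=a|\xi|^2+O(|\xi|^4)$ with $a\ge c$. The proof of Lemma 1.3(i) gives $m(\xi)\ge-1+c$. For large $L$, the retained frequencies are therefore $0$ and $\pm2\pi e_s/L$ for $s\le D$.

Up to a positive factor and an additive constant, the score at displacement $z\in[-L/2,L/2]^D$ is $-F(z)$, where

$$F(z)=\sum_s\big(1-\cos(2\pi z_s/L)\big).$$

Now $F(z)\ge8|z|^2/L^2$ always, and $L^2F(z)\to2\pi^2|z|^2$ for fixed $z$. So the displacements with $|z|\le\rho$ come strictly first.

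**Part 3.** Here $S=A^2$, which counts common training neighbors. At most $k_0$ vertices have positive score at $i$, so every test neighbor of positive score is listed.

Condition on $ij$ being a test edge. The event that $i$ and $j$ have no common training neighbor is decreasing in $H$, and has probability at most $(1-p^2)^h$. The reciprocal of the test degree of $i$ is increasing in $H$. By Harris's inequality (16), the two are negatively correlated. Sum over $j$. Given that $i$ has a test edge, the expected fraction of its test neighbors with score zero is at most $(1-p^2)^h$.

The fraction of vertices with a test edge converges in probability to $1-p^\Delta$. So the expected VCMPR is at least $1-(1-p^2)^h-o(1)$.

**Part 2.** We use the random partition of Calinescu, Karloff and Rabani (18). Fix a large integer $R$. Choose $r$ uniformly from $\{R+1,\dots,2R\}$, and order the vertices randomly. Assign each vertex to the first vertex within $H$-distance $r$ of it. The resulting classes have size at most $s=O(R^D)$.

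Let $B_i(r)$ be the ball in $H$. If the first vertex of $B_i(r+2)$ lies in $B_i(r-2)$, then all of $B_i(2)$ lies in one class. Given $r$, this fails with probability at most

$$1-\frac{|B_i(r-2)|}{|B_i(r+2)|}\le\log\frac{|B_i(r+2)|}{|B_i(r-2)|}.$$

The average over $r$ telescopes, and is $O(\log R/R)$.

For each class, choose vectors in $\mathbb R^s$ whose Gram matrix is the corresponding principal submatrix of $A^2$. Append two coordinates that place the classes at distinct, equally spaced points of a circle of radius $Cn$. Each vertex now ranks its own class first, and orders that class by common neighbors.

Whenever $B_i(2)$ lies in one class, the list of $i$ contains every test neighbor counted in Part 3. For large constant $R$, the additional expected loss is at most $\delta/2$. The dimension is $s+2$, independent of $n$. □
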